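# The integrality gap of single-resource constrained shortest paths after rounds of split cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branch-and-Cut methods for the resource constrained shortest path problem (RCSPP) strengthen an arc formulation by cutting planes. We determine how much split cuts can achieve for this formulation in the worst case, for one resource and non-negative integer data. On acyclic graphs, a single round of split cuts already contains all the inequalities of Garcia and of Horváth and Kis. If the resource limit is at most $W$, the worst-case integrality gap after $r$ rounds is $W^{1/(r+1)}$, up to a factor polynomial in $r$. On graphs with at most $N$ arcs, one round gives a gap of at most $N$. This is nearly the best possible: for every fixed $0<\delta<1$, a gap of $\Omega(N^{1-\delta})$ can survive $N^{\Omega(\delta^2)}$ rounds, even if all valid inequalities with coefficients $0,\pm1$ are added first. The examples are series-parallel graphs with small costs and large resource requirements.

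*Keywords:* Resource constrained shortest path, Integer programming, Split closure, Integrality gap, Lower bounds

## 1. Introduction

An instance of the resource constrained shortest path problem with one resource consists of a directed graph $G=(V,E)$, distinct nodes $s$ and $t$, costs $c\in\mathbb Z_{\ge0}^E$, weights $w\in\mathbb Z_{\ge0}^E$, and an integer limit $W\ge1$. An $s-t$ path is *feasible* if its weight is at most $W$. The task is to find the smallest cost OPT of a feasible path. Throughout the paper there is one resource, the data are non-negative, a feasible path exists, and $\mathrm{OPT}>0$.

The arc formulation minimizes $cx$ over the integer points of the polytope $P$ given by

$$
x(\delta^{out}(v))-x(\delta^{in}(v))=\begin{cases}1&v=s\\-1&v=t\\0&\text{otherwise,}\end{cases}\qquad wx\le W,\qquad 0\le x\le1. \tag{1}
$$

The *gap* of a relaxation $Q\subseteq P$ is $\mathrm{OPT}/\min\{cx\mid x\in Q\}$.

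The problem is NP-hard, but it has a fully polynomial approximation scheme (Hassin [13]). The gap of $P$, on the other hand, is unbounded. Garcia [12] strengthened $P$ by inequalities that describe how a feasible path can continue once it uses a given arc. Horváth and Kis [14] extended these to pairs of arcs, and combined them with variable fixing and with the cuts of a general solver. One could go on to three or more arcs, look for other families with coefficients $0,\pm1$, or run more rounds of Gomory cuts. We ask how far such improvements can reduce the gap before branching starts.

**Our results.** Let $Q^{(r)}$ be the relaxation obtained from $Q$ by $r$ rounds of split cuts, where each round adds all split cuts (see Section 2.1). On acyclic graphs, $P^{(1)}$ satisfies all the inequalities of [12, 14], and their extensions to any number of arcs. Its gap is at most $\min\{|V|-1,|E|\}$. Our first theorem shows that much stronger relaxations hardly improve on this bound. Let $P[K]$ be $P$ together with all inequalities that are valid for the feasible paths and have left-hand-side coefficients in $\{-K,\dots,K\}$.

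**Theorem 1.** *Consider instances on acyclic series-parallel graphs with at most $N$ arcs and arc costs at most $N$.*

*(a) For all integers $N,K\ge1$ and $r\ge0$, there is such an instance on which the gap of $P[K]^{(r)}$ is at least*
$$
\frac{N}{2^{22}K^2\,2^{8\sqrt{\log N\,\log(r+2)}}}.
$$
*In particular, for fixed $K$ and $0<\delta<1$, this is $\Omega(N^{1-\delta})$ whenever $r+2\le N^{\delta^2/64}$.*

*(b) For fixed $r\ge1$, there are such instances on which the gap of $P^{(r)}$ is $\Omega(N/(\log N)^{2r})$.*

Since the costs are small, dynamic programming solves these instances exactly in polynomial time. The preprocessing and the variable fixing of [14] remove no arc from our construction at the root node. The weights have polynomially many bits, but they are large. The second theorem shows that this is necessary, and gives the exact exponent of the dependence on $W$.

**Theorem 2.** *For $r,W\ge1$, let $\mathrm{gap}(r,W)$ be the supremum of the gap of $P^{(r)}$ over all instances with resource limit at most $W$. Then*
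$$
\frac{W^{1/(r+1)}}{648\,r^5}\ \le\ \mathrm{gap}(r,W)\ \le\ (16r+2)\,W^{1/(r+1)}.
$$
*The upper bound holds for all directed graphs. The lower bound holds already for acyclic series-parallel graphs with unit weights and costs in $\{0,1\}$.*

Hence $\Theta(\log W/\log\log W)$ rounds are necessary and sufficient to bring the worst-case gap down to $(\log W)^2$. The same is true for the hop-constrained shortest path problem, which is the case of unit weights.

**Structure of the paper.** Section 2 relates split cuts to the known inequalities and reviews earlier bounds. Section 3 contains the construction and proves all the lower bounds. Section 4 proves the upper bound of Theorem 2, and Section 5 concludes.

**Notation.** Logarithms have base 2. The sets $\delta^{in}(v)$ and $\delta^{out}(v)$ consist of the arcs with head $v$ and tail $v$, respectively. For a vector $x$ and a set $F$ of coordinates, $x(F)=\sum_{e\in F}x_e$. We identify paths with their incidence vectors. The cost and the weight of a walk count arcs with multiplicity. An inequality is *valid* if every feasible path satisfies it. Parallel arcs are allowed.

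## 2. Preliminaries and related work

### 2.1. Split cuts

The *split closure* of a convex set $Q$, introduced by Cook, Kannan and Schrijver [7], is
$$
Q^{(1)}=\bigcap_{a,\,b}\ \mathrm{conv}\{x\in Q\mid ax\le b\ \text{ or }\ ax\ge b+1\},
$$
where $a$ ranges over the integer vectors and $b$ over the integers. An inequality that holds on one of these convex hulls is a *split cut*. We set $Q^{(0)}=Q$ and $Q^{(r)}=(Q^{(r-1)})^{(1)}$. The operation is monotone in $Q$ and keeps all integer points. Chvátal–Gomory cuts, Gomory mixed-integer cuts, mixed-integer rounding cuts and lift-and-project cuts are all split cuts, see [6].

### 2.2. The inequalities of Garcia and of Horváth and Kis

The node precedence, cut precedence and subpath precedence inequalities of [12], and the cut based and infeasible subpath based inequalities of [14], all have the form
$$
x(B_1)+\dots+x(B_q)-x(F)\le q-1, \tag{2}
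$$
where the arcs in each $B_i$ have a common head or a common tail. This includes the strengthened versions. Garcia's inequalities have $q=1$, and those of Horváth and Kis have $q=2$. The jump inequalities for hop-constrained paths (see [9]) are of this form with $q=0$.

Call a valid inequality $ax\le b$ with integer data *$\kappa$-shallow* if every $s-t$ path, feasible or not, satisfies $ax\le b+\kappa$. A path uses at most one arc of each $B_i$, so every valid inequality (2) is 1-shallow.

**Proposition 1.** *If $G$ is acyclic, then every 1-shallow inequality holds on $P^{(1)}$.*

*Proof.* Suppose that $x\in P$ has $ax\ge b+1$, and write $x$ as a convex combination of $s-t$ paths. Every path in the combination has value exactly $b+1$, so it is infeasible. Then $wx>W$, a contradiction. Thus one side of the split defined by $(a,b)$ is empty. □

**Proposition 2.** *On any graph, the gap of $P^{(1)}$ is at most $n=\min\{|V|-1,|E|\}$.*

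*Proof.* Every feasible path contains an arc of $F=\{e\mid c_e\ge\mathrm{OPT}/n\}$. A point $x\in P$ is a convex combination of $s-t$ paths plus a non-negative combination of cycles. Since $wx\le W$, one of these paths is feasible, and so $x(F)>0$. Hence $x(F)\ge1$ is a split cut, and it implies $cx\ge\mathrm{OPT}/n$. □

### 2.3. Preprocessing and variable fixing

Two kinds of reductions are used in [14]. The tests of Aneja et al. [1] and of Garcia [12] remove only nodes and arcs that lie on no feasible path. The cost based tests of Dumitrescu and Boland [11] and of Horváth and Kis [14] compare the cheapest path through a node or an arc with an upper bound on OPT. Neither kind changes the graph if

$$
\text{every arc lies on a feasible path, and also on an } s-t \text{ path of cost less than OPT.} \tag{3}
$$

### 2.4. Earlier bounds for split cuts

Cornuéjols and Li [8] showed that polytopes in $[0,1]^n$ can have split rank $n$. Dash and Dubey [10] proved linear rank bounds for stronger operators, including bounds for polytopes with polynomially many inequalities. These results concern the number of rounds needed to reach the integer hull.

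The closest work on gaps is by Bodur, Del Pia, Dey and Molinaro [2]. They prove that for packing and covering polyhedra satisfying a mild condition, one round of split cuts improves the bound by a factor of at most 2. The rank is therefore at least the logarithm of the gap. Related bounds for aggregation cuts appear in [3]. The polytope (1) is of neither type, and by Proposition 2 one round can improve its bound by an arbitrarily large factor.

The minimum knapsack problem is the special case of RCSPP on a chain of pairs of parallel arcs. There the knapsack cover inequalities give a gap of at most 2 (Carr et al. [4]). They are split cuts: split on whether the variables with truncated coefficients sum to zero or to at least one. So one round gives a constant gap for knapsack, whereas by Theorem 1 series-parallel graphs need polynomially many. We know of no earlier bound on the gap of (1) under rounds of split cuts.

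## 3. Instances that resist many rounds

We exhibit a family of fractional points and prove by induction that they survive. This general scheme goes back to Chvátal, Cook and Hartmann [5], and it is used for split cuts in [7, 8].

### 3.1. Gadgets

A *gadget with parameters $(n,\theta,g,\gamma)$* joins two nodes by two routes:

- a *bypass* arc of cost 0 and weight $(2n-\theta)g$;
- a chain of $n$ pairs of parallel arcs, each pair having a *paid* arc of cost $\gamma$ and weight $g$, and a *free* arc of cost 0 and weight $2g$.

The chain is lighter than the bypass exactly when more than $\theta$ paid arcs are used. Our graphs are gadgets in series, and $W$ is the total weight of the bypass arcs minus one.

A unit flow through a gadget is described by its *entry coordinate* $z$, which is the flow into the chain, and its *paid coordinates* $\xi_1,\dots,\xi_n$. The arc values are $1-z$ on the bypass, $\xi_l$ on the paid arcs and $z-\xi_l$ on the free arcs. The unit $s-t$ flows thus correspond to the integral polytope
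$$
R=\{p\mid 0\le\xi_l\le z\le1\text{ for all }l\text{, in every gadget}\}.
$$
The correspondence is affine with integer coefficients in both directions. It therefore preserves split closures and shallow inequalities, and we work in these coordinates. We have
$$
P=\{p\in R\mid\omega(p)\le-1\},\qquad\text{where}\quad \omega(p)=\sum_{\text{gadgets}}g\Big(\theta z-\sum_l\xi_l\Big).
$$

**Example 1.** *For a single gadget with parameters $(3k,k,1,1)$ we have $\mathrm{OPT}=k+1$. The point with all coordinates $1/(2k)$ lies in $P$ and costs $3/2$. But the split on $z$ yields $z=1$, which closes the gap.*

To defeat such splits, we take many copies of the gadget and send additional cheap flow into their chains. A split that involves many coordinates is then crossed by perturbing this flow. A split that involves few coordinates is avoided by giving those coordinates up. The additional flow is heavy, so it must be balanced by gadgets with a larger $g$. These are protected recursively in the same way.

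### 3.2. The construction

Fix positive integers $T,\kappa,A,d$ such that $k:=A^d\ge3T$. Here $T$ will be the number of rounds. Let
$$
\mu=\frac1A,\qquad\zeta=\frac1{2T},\qquad\Delta=4\kappa TA,\qquad M=2T\Delta=8\kappa T^2A,\qquad J=\binom{T+d}{d}.
$$

The gadgets are arranged in *levels* $1,\dots,J$, which are grouped into nested intervals called *blocks*. A block of *type* $(r,i)$ has $\binom{r+i}{i}$ levels, and $\{1,\dots,J\}$ is a block of type $(T,d)$. If $r,i\ge1$, a block $I$ of type $(r,i)$ is divided into a lower block $I'$ of type $(r-1,i)$ and an upper block $I''$ of type $(r,i-1)$. The division ends in single levels. We call those of type $(0,i)$ *thin* and those of type $(r,0)$ *thick*. Level 1 is thin and level $J$ is thick.

For $j=1,\dots,J$ define the integers
$$
L_j=kM\sum_{l<j}g_l,\qquad g_j=\begin{cases}L_j+1&\text{if $j$ is thin or $j=J$,}\\ L_j/k+1&\text{otherwise.}\end{cases}
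$$
Each level $j<J$ consists of $M$ gadgets with parameters $(3k,k,g_j,1)$. Level $J$ is a single gadget with parameters $(2,1,g_J,k)$. Then
$$
|E|\le7JMk,\qquad W=8L_J+2,\qquad L_J<(kM+1)^{J-1}. \tag{4}
$$
A gadget on a level $l<J$ contributes at most $kg_l$ to $\omega$. Hence
$$
\omega(u)\le L_j\quad\text{for every $u\in R$ supported on the levels below $j$.} \tag{5}
$$

**Proposition 3.** *This instance has $\mathrm{OPT}=k+1$ and satisfies (3). Every valid inequality in the arc variables with coefficients in $\{-K,\dots,K\}$ and an integer right-hand side is $4K$-shallow.*

*Proof.* A feasible path uses more than $\theta$ paid arcs in some gadget, so it costs at least $\min\{k+1,2k\}=k+1$. Using $k+1$ paid arcs in one gadget of level 1 and bypassing all other gadgets is feasible.

By (5), every path through both paid arcs of level $J$ is feasible. Any $s-t$ path can be rerouted through these two arcs by changing at most four arc values, which proves the last claim.

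It also follows that all arcs below level $J$, and the paid arcs of level $J$, lie on feasible paths. On level $J$, the bypass contributes 0 to $\omega$, and so does a route with one paid and one free arc. Each of these can be combined with $k+1$ paid arcs on level 1. Finally, every arc lies on a path with at most one paid arc, and such a path costs at most $k$. □

### 3.3. The fractional point

On the levels below $J$, let $h$ be the vector with value 1 on the entry coordinates and $1/k$ on the paid coordinates. Let $h_I$ be its restriction to a block $I$, extended by zeros. For each block $I$ we define a vector $p_I$ supported on $I$:

- if $I$ is a thin level, all coordinates of $p_I$ on $I$ equal $2/(kM)$;
- if $I$ is a thick level below $J$, they equal $2/M$;
- if $I=\{J\}$, they equal 1;
- otherwise,
$$
p_I=(1-\mu)\,p_{I'}+\mu\,(\zeta h_{I'}+p_{I''}). \tag{6}
$$

Let $p^*$ be the vector of the block $\{1,\dots,J\}$.

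**Proposition 4.** *Let $I$ have type $(r,i)$. On each level $j<J$ of $I$, the vector $p_I$ equals $\alpha\mathbf 1+\beta h$ for some $0\le\alpha\le2\mu^i/M$ and $0\le\beta\le r\mu\zeta$. If $J\in I$, then $p_I$ equals $\mu^i\mathbf 1$ on level $J$. Consequently, $p^*$ costs at most $18\kappa T^2J$.*

*Proof.* The description is correct for single levels, because $1/k=\mu^d\le\mu^i$. In (6), the pair $(\alpha,\beta)$ becomes $((1-\mu)\alpha,(1-\mu)\beta+\mu\zeta)$ on $I'$, and all values on $I''$ are multiplied by $\mu$. The description follows by induction.

A level below $J$ has $3kM$ paid arcs of cost 1. Its cost in $p^*$ is therefore at most
$$
3kM\Big(\frac2{kM}+\frac{T\mu\zeta}k\Big)=6+12\kappa T^2 .
$$
Level $J$ costs $2k\mu^d=2$. □

### 3.4. The point survives

Let $S$ be the set of points of $P$ that satisfy all $\kappa$-shallow inequalities. Define
$$
Q_0=P,\qquad Q_r=Q_{r-1}^{(1)}\cap S\quad(r\ge1).
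$$
These convex sets decrease with $r$ and contain all feasible paths. By monotonicity of the split closure,
$$
Q_T\subseteq P^{(T)}\quad\text{and}\quad Q_T\subseteq S^{(T-1)}. \tag{7}
$$

The induction has to record which coordinates have been given up. Let $D$ be a set of coordinates on the levels below $J$. A gadget is *dead* if its coordinates in $D$ have total $h$-value at least 1, and *alive* otherwise. We say that $D$ *erases* its own elements and all coordinates of the dead gadgets. We write $p^D$ for the vector $p$ with the erased coordinates set to zero.

**Proposition 5.** *Let $I$ be a block of type $(r,i)$, let $h(D)\le(T-r)\Delta$, and let $u\in R$ be supported on the levels below $I$. Then $u+p_I^D\in Q_r$.*

*Proof.* We use induction on the number of levels of $I$. Since $R$ is a product of integral polytopes and $Q_r$ is convex, we may assume that $u$ is integral.

*Single levels.* If $I=\{J\}$, then $u+p_I^D$ is an integer point of $R$. By (5) it has $\omega\le L_J-g_J=-1$, so it is a feasible path.

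Now let $I=\{j\}$ with $j<J$. As $h(D)\le M/2$, at least $M/2$ gadgets of this level are alive. For an alive gadget $\Gamma$, let $\chi_\Gamma$ be the incidence vector of its coordinates outside $D$. These include the entry coordinate and more than $2k$ paid coordinates. Hence $\chi_\Gamma\in R$ and $\omega(\chi_\Gamma)\le-kg_j$.

If $j$ is thin, then $p_I^D=\frac2{kM}\sum_\Gamma\chi_\Gamma$, where the sum is over the alive gadgets. So $u+p_I^D$ lies in $R$ and has $\omega\le L_j-g_j=-1$. That is, it lies in $Q_0$.

If $j$ is thick, then $p_I^D=\frac2M\sum_\Gamma\chi_\Gamma$. The coefficients lie in $[0,1]$ and sum to at least 1, so their vector is a convex combination of non-zero binary vectors. Thus $u+p_I^D$ is a convex combination of integer points $u+\sum_{\Gamma\in X}\chi_\Gamma$ with $X\neq\emptyset$. Each of them has $\omega\le L_j-kg_j=-k$ and is a feasible path.

*Larger blocks.* Let $r,i\ge1$ and $p=u+p_I^D$. By (6),
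$$
p=(1-\mu)q+\mu y,\qquad\text{where}\quad q=u+p_{I'}^D,\quad y=u+\zeta h_{I'}^D+p_{I''}^D .
$$
The induction hypothesis for $I'$ gives $q\in Q_{r-1}$. The induction hypothesis for $I''$ gives
$$
y+v\in Q_r\quad\text{whenever $v$ is supported on $I'$ and }\ \zeta h_{I'}^D+v\in R. \tag{8}
$$
Taking $v=0$ shows that $p\in Q_{r-1}$. It remains to prove two claims for each integer vector $a$ and each integer $b$:

(i) $p$ lies in $C=\mathrm{conv}\{p'\in Q_{r-1}\mid ap'\le b\text{ or }ap'\ge b+1\}$;

(ii) if $(a,b)$ defines a $\kappa$-shallow inequality, then $ap\le b$.

Let $U$ be the set of coordinates of $I'$ on which $a$ is non-zero and which $D$ does not erase.

*Case 1: $h(U)\ge\Delta$.* Let $v_e=\frac\zeta2\,\mathrm{sign}(a_e)\,h_e$ for $e\in U$, and $v_e=0$ elsewhere. The vectors $\zeta h_{I'}^D\pm v$ vanish on the dead gadgets. In an alive gadget of $I'$, their entry coordinate lies in $[\zeta/2,3\zeta/2]$ and their paid coordinates lie in $[0,3\zeta/(2k)]$. Since $k\ge3$ and $\zeta\le1/2$, both vectors are in $R$. By (8),
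$$
p\pm\mu v=(1-\mu)q+\mu(y\pm v)\in Q_{r-1}.
$$
As $a$ is integral, $a(\mu v)\ge\mu\zeta\Delta/2=\kappa\ge1$.

If $b<ap<b+1$, the points $p\pm\mu v$ therefore lie on the two sides of the split, and their midpoint $p$ is in $C$. Otherwise $p$ itself satisfies the disjunction. This proves (i).

For a $\kappa$-shallow inequality, $p+\mu v\in R$ gives $a(p+\mu v)\le b+\kappa$. Hence $ap\le b$, which proves (ii).

*Case 2: $h(U)<\Delta$.* Let $D'=D\cup U$, so that $h(D')\le(T-r+1)\Delta$. By induction,
$$
q':=u+p_{I'}^{D'}\in Q_{r-1}.
$$
We move the newly erased part of $q$ into $y$. With $v=\frac{1-\mu}\mu\,(p_{I'}^D-p_{I'}^{D'})$ we have
$$
p=(1-\mu)q'+\mu(y+v). \tag{9}
$$

We check the condition in (8). The vector $v$ vanishes on the gadgets that are dead for $D$. The block $I'$ has type $(r-1,i)$ with $i\ge1$, and $2/M\le\zeta/2$. So Proposition 4 gives
$$
0\le v\le\frac{p_{I'}}\mu\le\frac\zeta2\,\mathbf 1+(T-1)\zeta h\qquad\text{on }I'.
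$$
Consider a gadget of $I'$ that is alive for $D$. Its entry coordinate in $\zeta h_{I'}^D+v$ lies between $\zeta$ and $\zeta/2+T\zeta\le1$. Its paid coordinates lie between 0 and $\zeta/2+T\zeta/k\le\zeta$. Thus $\zeta h_{I'}^D+v\in R$, and (8) gives $y+v\in Q_r\subseteq C\cap S$.

On the support of $a$, the vector $q'$ is binary: it equals $u$ on the levels below $I$, and it is zero on the rest of that support. Hence $aq'$ is an integer, and $q'\in C$. Now (i) follows from (9).

For (ii), write $q'\in P$ as a convex combination of integer points of $R$. At least one of them has $\omega\le-1$ and is a feasible path. It agrees with $q'$ wherever $q'$ is binary, and in particular on the support of $a$. So $aq'\le b$. Together with $y+v\in S$ and (9), this gives $ap\le b$. □

Taking $I=\{1,\dots,J\}$, $D=\emptyset$ and $u=0$ yields $p^*\in Q_T$. With Propositions 3 and 4 and with (7), we obtain:

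**Proposition 6.** *On the instance of Section 3.2, the gaps of $P^{(T)}$ and of $S^{(T-1)}$ both exceed $k/(18\kappa T^2J)$.*

### 3.5. Choice of the parameters

A lower bound of at most 1 is met by a single arc of cost and weight 1. We may therefore assume that the bounds to be proved exceed 1. We use the estimates $J\le(T+1)^d$ and $J\le(d+1)^T$.

*Proof of Theorem 1.* (a) Let $T=r+1$ and $\kappa=4K$. Rounding down right-hand sides and applying Proposition 3, we get $S\subseteq P[K]$. So it suffices to bound the gap of $S^{(T-1)}$.

Let $\lambda=\sqrt{\log N\log(T+1)}$ and $A=2^{\lceil\lambda\rceil}$. The claimed bound is at most $N/(1008\kappa^2A^8)$. Since it exceeds 1, we have $T+1\le N$, and hence $T+1\le A$.

Let $d$ be the largest integer with $56\kappa A^{d+4}\le N$. Then $d\ge4$, so $k=A^d\ge3T$. Also $d\le(\log N)/\lambda$, so $J\le(T+1)^d\le2^\lambda\le A$. By (4),
$$
|E|\le56\kappa T^2AJk\le56\kappa A^{d+4}\le N,
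$$
and all costs are at most $k\le N$. The maximality of $d$ gives $k>N/(56\kappa A^5)$. By Proposition 6 the gap exceeds
$$
\frac k{18\kappa A^3}>\frac N{1008\kappa^2A^8}.
$$

(b) Let $T=r$, $\kappa=1$ and $A=2$. Let $d$ be the largest integer with $112r^2(d+1)^r2^d\le N$. For large $N$ we have $k=2^d\ge3T$, and $|E|\le N$ by (4). Moreover $k=\Omega(N/(\log N)^r)$ and $J=O((\log N)^r)$. Proposition 6 gives the claim. □

*Proof of the lower bound in Theorem 2.* Let $T=r$, $\kappa=d=1$, and
$$
k=A=\big\lfloor W^{1/(r+1)}/(9r^2)\big\rfloor .
$$
Since the claimed bound exceeds 1, we have $A\ge3r$ and $A\ge W^{1/(r+1)}/(18r^2)$.

Now $J=r+1$, and only level 1 is thin. Hence $g_j=(M+1)^{j-1}$ for $j\le r$, and $L_J=k((M+1)^r-1)$. By (4), the resource limit of the instance is less than
$$
8A(8r^2A+1)^r\le(9r^2A)^{r+1}\le W.
$$
By Proposition 6, the gap of $P^{(r)}$ exceeds $A/(36r^3)\ge W^{1/(r+1)}/(648r^5)$.

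Every arc has $w_e\ge\max\{1,c_e\}$. Replace it by a path of $w_e$ arcs of weight 1, of which $c_e$ have cost 1 and the others cost 0. In the coordinates of Section 3.1, this changes neither $P$, nor its integer points, nor the objective. □

## 4. The matching upper bound

In this section $G$ may contain cycles. We scale the costs so that $\mathrm{OPT}=1$. The *excess* of an $s-t$ walk $\pi$ is $y(\pi)=w(\pi)-W$. Every such walk contains an $s-t$ path of no larger cost and weight, and the weights are integers. Therefore
$$
c(\pi)<1\ \Longrightarrow\ y(\pi)\ge1. \tag{10}
$$

For $B>0$, we say that $x\in P$ has *slope at most $B$* if every $s-t$ walk $\pi$ in the support of $x$ satisfies $y(\pi)\ge-Bc(\pi)$. By (10), every point of $P$ has slope at most $W$. We show that a small slope forces a large cost, and that one split reduces the slope of a cheap point.

**Proposition 7.** *If $x\in P$ has slope at most $B$, then $cx\ge1/(B+1)$.*

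*Proof.* Each $s-t$ path $\pi$ in the support satisfies $(B+1)c(\pi)+y(\pi)\ge1$. This follows from the slope bound if $c(\pi)\ge1$, and from (10) otherwise. Decomposing $x$ into paths and cycles gives $(B+1)cx+wx-W\ge1$. Now use $wx\le W$. □

**Proposition 8.** *Let $0<\eta\le1/8$, and let $x\in P$ have slope at most $B$ and cost $cx<\eta/2$. Then there is a set $F\subseteq E$ with $x(F)\le2cx/\eta$ such that every $s-t$ walk $\pi$ in the support of $x$ that avoids $F$ satisfies $y(\pi)\ge-3\eta B\,c(\pi)$.*

*Proof.* Let $H$ be the union of the $s-t$ walks in the support of $x$. A cycle of the support that meets $H$ lies in $H$. Hence the restriction of $x$ to $H$ is a unit $s-t$ flow. For an $s-t$ walk $\pi$ in $H$ let
$$
f(\pi)=2c(\pi)+y(\pi)/B .
$$
The slope bound gives $f(\pi)\ge c(\pi)\ge0$.

Let $\varphi(v)$ and $\varphi(e)$ be the minimum of $f$ over the walks through the node $v$ and the arc $e$, respectively. Then $\varphi(e)\ge\varphi(tail(e))$ and $\varphi(e)\ge\varphi(head(e))$. Let $\sigma_v$ be the distance from $v$ to $t$ in $H$ for the lengths $\ell_e=2c_e+w_e/B$. We have
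$$
\varphi(s)=\sigma_s-W/B,\qquad\varphi(e)-\varphi(tail(e))=\ell_e+\sigma_{head(e)}-\sigma_{tail(e)} .
$$
By flow conservation,
$$
\sum_{e\in H}x_e\big(\varphi(e)-\varphi(tail(e))\big)=\sum_{e\in H}\ell_ex_e-\sigma_s\le2cx-\varphi(s). \tag{11}
$$
In particular, $0\le\varphi(s)\le2cx<\eta$.

We choose $F$ by the usual averaging over level sets. Let
$$
F_\tau=\{e\in H\mid\varphi(tail(e))\le\tau<\varphi(e)\}.
$$
The left-hand side of (11) equals $\int_{\mathbb R}x(F_\tau)\,d\tau$. So some $\tau\in[\varphi(s),\eta]$ satisfies
$$
x(F_\tau)\le\frac{2cx-\varphi(s)}{\eta-\varphi(s)}\le\frac{2cx}\eta .
$$
Let $F=F_\tau$.

Consider an $s-t$ walk $\pi$ in $H$ that avoids $F$. By induction along $\pi$, all its nodes and arcs have $\varphi\le\tau\le\eta$. Each of them therefore lies on an $s-t$ walk of cost at most $\eta$ and excess at most $\eta B$. In particular, every arc of $\pi$ costs at most $\eta$.

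Divide $\pi$ greedily into maximal consecutive pieces of cost at most $1/2$, with end nodes $s=v_0,v_1,\dots,v_q=t$. All pieces but the last cost more than $3/8$, so $q-1\le3c(\pi)$. For $1\le i<q$, choose an $s-t$ walk $\psi_i$ through $v_i$ with $c(\psi_i)\le\eta$ and $y(\psi_i)\le\eta B$. Cut it at $v_i$ into a first and a second part.

For $i=1,\dots,q$, let $\pi_i$ consist of the first part of $\psi_{i-1}$, the $i$-th piece of $\pi$, and the second part of $\psi_i$. Here the parts of $\psi_0$ and $\psi_q$ are empty. Each $\pi_i$ is an $s-t$ walk of cost at most $1/2+2\eta<1$, so its excess is positive by (10). The $q$ walks $\pi_1,\dots,\pi_q$ use the same multiset of arcs as the $q$ walks $\pi,\psi_1,\dots,\psi_{q-1}$. Hence
$$
0<\sum_{i=1}^qy(\pi_i)=y(\pi)+\sum_{i=1}^{q-1}y(\psi_i)\le y(\pi)+3\eta B\,c(\pi).\qquad\square
$$

*Proof of the upper bound in Theorem 2.* Fix $0<\eta\le1/8$. We prove by induction on $r$ that every $x\in P^{(r)}$ of slope at most $B$ satisfies
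$$
\frac1{cx}\le\frac{2r}\eta+(3\eta)^rB+1. \tag{12}
$$
Proposition 7 shows that $cx>0$ and settles the case $r=0$.

Let $r\ge1$. If $cx\ge\eta/2$, then (12) is immediate. Otherwise take $F$ from Proposition 8, and apply the split $x(F)\le0$ or $x(F)\ge1$. It gives
$$
x=(1-\nu)x^0+\nu x^1,
$$
where $x^0,x^1\in P^{(r-1)}$, $x^0(F)=0$ and $0\le\nu\le x(F)\le2cx/\eta<1$. The support of $x^0$ lies in that of $x$ and avoids $F$. So $x^0$ has slope at most $3\eta B$. From $cx\ge(1-\nu)cx^0$ we get
$$
\frac1{cx}\le\frac1{cx^0}+\frac\nu{cx}\le\frac1{cx^0}+\frac2\eta .
$$
The induction hypothesis for $x^0$ now gives (12).

Finally let $\rho=W^{1/(r+1)}$, $\eta=1/(8\rho)$ and $B=W$. The right-hand side of (12) is then at most $16r\rho+\rho+1\le(16r+2)\rho$. □

## 5. Conclusions

For one resource on acyclic graphs, the inequalities of Garcia and of Horváth and Kis all belong to the first round of split cuts. Measured by the number $N$ of arcs, the worst-case guarantee of that round can be improved by at most a factor $N^{o(1)}$ by adding all valid $0,\pm1$ inequalities and then running $N^{o(1)}$ rounds. Measured by the resource limit, each round helps, and the exponent of $W$ after $r$ rounds is exactly $1/(r+1)$.

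These are worst-case statements about the bound at the root node, for non-negative costs. They do not cover branching or extended formulations, and they are consistent with the gains on random instances reported in [14]. The factor polynomial in $r$ in Theorem 2 remains to be determined. In particular, we do not know whether $O(\log W)$ rounds always give a constant gap.
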